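# WEAK RELATIONS HELD APART: A SHARP FOURTH-POWER THRESHOLD FOR RECOVERING TWO COMMUNITIES WITH LINEAR COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the binary symmetric joint stochastic block model (JSBM), a sparse graph and a sparse item–feature relation permit weak recovery exactly when $d_As_A^2+d_F^2s_F^4/\gamma>1$. We suppose that the relations have different owners and that each is strictly below its own threshold. Exchanging the edges costs order $n\log n$ bits. For fixed known parameters, we prove that a second sum, $\Gamma:=d_As_A^4+d_F^2s_F^8/\gamma$, decides whether $O(n)$ bits suffice. For $\Gamma>1$, weak recovery has communication complexity $\Theta(n)$, attained in polynomial time. For $\Gamma<1$, every $O(n)$-bit protocol fails, even with unlimited rounds and unlimited computation. The result extends to any fixed number of subcritical relations that include an informative graph. For an ordinary two-community block model split at random among more than $ds^2$ machines, the boundary is $ds^4=1$. The converse reduces arbitrary protocols to sequential experiments on a tree and proves a reverse Hölder inequality for their beliefs. The case $\Gamma=1$ and the exact superlinear cost for $\Gamma<1$ remain open.

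## 1 INTRODUCTION

In the sparse two-community stochastic block model (SBM), mean degree $d$ and edge correlation $s$ permit weak recovery exactly when $ds^2>1$ (Mossel et al., 2015; 2018; Massoulié, 2014). When several relations describe the same items, their strengths can add. For the JSBM, Zhou et al. (2020) predicted such an additive threshold and Anonymous (2026) proved it.

These results give one observer all the data. Different relations often have different owners: one service knows who is connected to whom, and another knows who uses which product. If each relation is subcritical, neither owner has an informative estimate to share. They can exchange edge lists, but naming an edge takes order $\log n$ bits. *Can weak relations be combined with a bounded number of bits per item?*

We determine the boundary for this task. It is again additive, but it involves fourth powers of the correlations. The converse covers every protocol: a message may be any function of its sender's whole relation, and the speaker may change after every bit.

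Let the items $V=[n]$ have independent uniform signs $\sigma_i$. There are $P\ge2$ relations $G^1,\dots,G^P$, with parameters $d_p>0$ and $|s_p|<1$. Edges are independent given the signs, and each relation is of one of two kinds.

- A *graph relation* joins items $i,j$ with probability $d_p(1+s_p\sigma_i\sigma_j)/n$.
- A *feature relation* has its own $m_p$ features, with independent uniform hidden signs $\tau_\mu$ and $m_p/n\to\gamma_p\in(0,\infty)$. It joins $i$ to $\mu$ with probability $d_p(1+s_p\sigma_i\tau_\mu)/m_p$.

The JSBM has one relation of each kind, written $A$ and $F$. An item-to-item step has branching number and correlation $(b_p,\theta_p)=(d_p,s_p)$ in a graph relation and $(b_p,\theta_p)=(d_p^2/\gamma_p,s_p^2)$ in a feature relation. The usual strengths are $\Lambda_p=b_p\theta_p^2$ and $\Lambda=\sum_p\Lambda_p$. The communication boundary is

$$\boxed{\Gamma:=\sum_p b_p\theta_p^4=1.}\tag{1}$$

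**Key mechanism.** Public information about the labels must grow from nothing to order $n$ through unboundedly many scales. For $\Gamma>1$, a small amount of information can be stored on a small set of items and amplified there, and the costs are summable. For $\Gamma<1$, information cannot concentrate in this way, so amplifying it always requires new information about a fixed fraction of the neighborhoods.

**Contributions.**

1. **Sharp communication threshold.** For individually subcritical relations, one of them an informative graph, linear communication permits recovery if $\Gamma>1$ and not if $\Gamma<1$ (Theorem 1).
2. **Local structure of arbitrary protocols.** Near a typical item, any $O(n)$-bit protocol acts like an experiment that observes one vertex at a time (Proposition 4).
3. **Delocalization at the sharp constant.** For $\Gamma<1$, the public beliefs satisfy a reverse Hölder inequality with constants independent of the protocol (Lemma 7).

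## 2 SHARP TRANSITION AND COMMUNICATION GEOMETRY

Party $p$ holds $G^p$. All parameters are fixed and known. The parties write bits on a public board, whose contents determine who writes next, and they may use public and private randomness. Finally, a designated party computes $x\in[-1,1]^n$ from its input and the board. The cost is the maximum number of bits written. Put $\mathrm{ov}(x,\sigma)=|\langle x,\sigma\rangle|/n$. Weak recovery means $\liminf_n\mathbb E\,\mathrm{ov}>0$.

**Theorem 1 (Threshold for linear communication).** *Assume $\Lambda_p<1$ for every $p$.*

1. *If $\Gamma<1$, every protocol of cost $O(n)$ has $\mathbb E\,\mathrm{ov}\to0$.*
2. *Suppose $\Gamma>1$ and some graph relation has $s_p\ne0$. For every $\varepsilon>0$ there are $c>0$ and a polynomial-time protocol of cost at most $\varepsilon n$ with $\mathbb P(\mathrm{ov}\ge c)\to1$.*
3. *For every value of $\Gamma$, every protocol of cost $o(n)$ has $\mathbb E\,\mathrm{ov}\to0$.*

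**Joint recovery.** In the JSBM, $\Gamma>1$ and $\Lambda_F<1$ force $s_A\neq0$. The region $\Lambda_A,\Lambda_F<1<\Lambda$ therefore splits in two. Where $\Gamma>1$, recovery costs $\Theta(n)$ bits. Where $\Gamma<1$, the cost is superlinear, and it is $O(n\log n)$ by sending the edges and applying the theorem of Anonymous (2026).

**Corollary 2 (One graph on several machines).** *Assign each edge of the SBM with parameters $(d,s)$, $|s|<1$, independently and uniformly to one of $P>ds^2$ machines. Weak recovery with $O(n)$ bits is possible if $ds^4>1$ and impossible if $ds^4<1$.*

*Proof.* Given $\sigma$, the split graph has density at most $\exp(O(|E|/n))$ with respect to $P$ independent graph relations with parameters $(d/P,s)$. Since $|E|=O(n)$ with high probability, events of vanishing probability transfer. Apply Theorem 1. □

**Why fourth powers appear.** Heuristically, exploring to depth $\ell$ gives a block of $d^\ell$ vertices with label bias $s^\ell$. Suppose such blocks cover a small constant fraction of the items. Each block then has about $d^\ell$ edges to other blocks, and these edges have correlation $s^{2\ell}$ with the block signs. The graph on blocks has strength about $(ds^4)^\ell$. Coarsening therefore helps exactly when $ds^4>1$.

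## 3 RELATED WORK

**Joint thresholds.** Centralized thresholds are known for Gaussian covariates (Lu & Sen, 2023), multilayer models (Chatterjee et al., 2024; Gong et al., 2026) and the JSBM (Anonymous, 2026). They place no limit on communication.

**Distributed clustering.** Chen et al. (2016) determine the communication needed for graph clustering up to polylogarithmic factors. Our transition lies inside those factors. Carlson et al. (2019) prove an $n\log n$ lower bound for cut sketches, which are single messages. Becchetti et al. (2020) and Li et al. (2023) give distributed and parallel SBM algorithms. We know of no earlier superlinear lower bound for weak recovery at bounded degree with unrestricted interaction.

**Inference with restricted access.** Braverman et al. (2016) and Hadar et al. (2019) bound interactive estimation through data-processing inequalities. Tan & Han (2026) study covariance estimation with features split between parties. Simchowitz et al. (2018) show that matrix–vector queries amplify a spike only gradually, and Basu et al. (2026) study query-limited exact recovery.

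**Borrowed tools.** Random pinning comes from Montanari (2008), Raghavendra & Tan (2012) and Coja-Oghlan et al. (2018). The duality between separately concave functions and zigzag martingales comes from Burkholder (1981) and Aumann & Hart (1986). Our estimate on oriented paths follows the idea of Haagerup's inequality (Haagerup, 1979).

## 4 FROM COHERENT BLOCKS TO GLOBAL RECOVERY

We prove Theorem 1(2). Let relation 1 be a graph relation with $s_1\ne0$. Its owner moves each edge independently, with probability $\alpha$, to a reserve graph $A'$. Choose $\alpha>0$ so small that the unreserved relations still have $\Gamma>1$. In this section $b_p$ refers to those relations and uses $m_p/n$ in place of $\gamma_p$.

### 4.1 Growing blocks

The multinomial expansion of $\Gamma^k$ has polynomially many terms. Hence, for some fixed $k$ and letter counts $(k_p)$, the quantities

$$b_*=\binom{k}{k_1,\dots,k_P}\prod_pb_p^{k_p},\qquad\theta_*=\prod_p\theta_p^{k_p}$$

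satisfy $\lim_n b_*^{1-3\beta}\theta_*^4>1$ for some $\beta>0$.

To *extend* a public set $S$ along relation $p$, party $p$ announces the unvisited vertices that have exactly one unreserved $p$-neighbor in $S$. It keeps these parent pointers private. For a feature relation it does this twice, to return to items.

One *generation* traverses the prefix tree of all words with letter counts $(k_p)$. The set at each prefix is extended once along each admissible next letter. The union of the sets at complete words is the next generation.

The forest of scale $\ell$ grows for $\ell$ generations from the first $n_\ell=\lfloor nb_*^{-(1+\beta)\ell}\rfloor$ items. Different scales are grown separately. The *block* of a root consists of its descendants in the last generation. Let $\mathcal C_\ell$ be the vectors that equal a constant sign on each block and vanish elsewhere. Put $z_\ell=\max_{f\in\mathcal C_\ell}\langle f,\sigma\rangle$, and let $\ell_*$ be the largest scale with $n_\ell\ge\log n$.

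**Lemma 3 (Coherent blocks).** *For a large constant $\ell_0$, with high probability, every forest of scale $\ell\in[\ell_0,\ell_*]$ has $O(nb_*^{-\beta\ell})$ vertices and satisfies $z_\ell\ge cnb_*^{-\beta\ell}|\theta_*|^\ell$.*

*Proof.* Condition on signs that are balanced to within $n^{2/3}$ in each population. Let the $2\times2$ matrix $\mathsf X_i$ count generation $i$ by root sign and own sign.

An extension examines only fresh pairs. Unvisited vertices join independently, and the probability that $w$ receives parent $v$ depends only on their signs and the past. The mean update thus multiplies the count matrix on the right by a predictable matrix, and each entry has variance $O(|S|)$. While generation sizes are $O(n_\ell b_*^i)$, Chebyshev's inequality gives

$$\mathsf X_{i+1}=\mathsf X_i\left[\frac{b_*}2\begin{pmatrix}1+\theta_*&1-\theta_*\\1-\theta_*&1+\theta_*\end{pmatrix}+O(e_\ell)\right]+O\big((i+1)n_\ell^{3/4}b_*^{i/2}\big),$$

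where $e_\ell=b_*^{-\beta\ell}+n^{-1/3}$. The failure probability is $O(n_\ell^{-1/2}(i+1)^{-2})$, which sums to $o(1)$ over $i$ and $\ell$.

Induction now gives generation size $\Theta(n_\ell b_*^i)$ and $|\det\mathsf X_i|=\Theta(n_\ell^2b_*^{2i}|\theta_*|^i)$. Indeed, the relative errors at step $i$ are

$$O\big(e_\ell+(i+1)n_\ell^{-1/4}(b_*\theta_*^2)^{-i/2}\big),$$

and their sum over $i<\ell$ is small. Finally, the identity $2(ad-bc)=(a-b)(c+d)-(c-d)(a+b)$ bounds $|\det\mathsf X_\ell|$ by $z_\ell$ times the size of the last generation. □

### 4.2 Passing to smaller blocks

Put $\bar A=\mathrm{sign}(s_1)(A'-\alpha d_1\mathbf 1\mathbf 1^\top/n)$. Given the signs and unreserved edges, the entries of $A'$ are independent. With high probability their means differ from $\alpha d_1(1+s_1\sigma_i\sigma_j)/n$ by $O(1)$ in total. Since $|\mathcal C_\ell|\le2^{n_\ell}$, Bernstein's inequality and a union bound give, with high probability,

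$$\left|g^\top\bar Af-\frac{\alpha d_1|s_1|}{n}\langle g,\sigma\rangle\langle f,\sigma\rangle\right|\le C\sqrt{nn_\ell}\tag{2}$$

for all scales, all $f\in\mathcal C_\ell$ and all $g\in\mathcal C_\ell\cup\mathcal C_{\ell-1}$.

By Lemma 3, both $z_\ell^2/n$ and $z_\ell z_{\ell-1}/n$ exceed $\sqrt{nn_\ell}$ by a factor $c(b_*^{1-3\beta}\theta_*^4)^{\ell/2}$. For large $\ell_0$, the error in (2) is therefore at most one eighth of the largest possible main term.

The parties first publish the forest of scale $\ell_*$, which has $n^{1-\Omega(1)}$ edges. Party 1 maximizes $f^\top\bar Af$ over the $n^{O(1)}$ vectors of $\mathcal C_{\ell_*}$. The maximizer $f_{\ell_*}$ satisfies $|\langle f_{\ell_*},\sigma\rangle|\ge z_{\ell_*}/2$.

Given $f_\ell$, let $f_{\ell-1}$ maximize $g^\top\bar Af_\ell$ over $g\in\mathcal C_{\ell-1}$. Equation (2) propagates the bound $|\langle f_\ell,\sigma\rangle|\ge z_\ell/2$ down to $\ell_0$, where $z_{\ell_0}=\Omega(n)$. The output is $f_{\ell_0}$.

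**Communication and running time.** On each block, $f_{\ell-1}$ is the sign of the block sum of $\bar Af_\ell$. The parties pass partial sums of $A'f_\ell$ and of $\mathbf 1$ up the forest, then pass signs down. Including forest growth, this takes $O(\ell)$ messages.

Each message is an integer vector of $\ell^1$-norm $O(nb_*^{-\beta\ell/2})$. This follows from Lemma 3, Cauchy–Schwarz and $\sum_v\deg_{A'}(v)^2=O(n)$. Encoding the gaps between nonzero entries takes $O(\ell nb_*^{-\beta\ell/2})$ bits. The total cost is

$$o(n)+Cn\sum_{\ell\ge\ell_0}\ell^2b_*^{-\beta\ell/2}\le\varepsilon n$$

for large $\ell_0$. The protocol aborts in the unlikely event that it would exceed this budget. Every step takes polynomial time. This proves Theorem 1(2).

## 5 NON-RECOVERY WITH LINEAR COMMUNICATION

Assume $\Lambda_p<1$ for all $p$. We may round the output at random, announce it, and fix all coins. The protocol is then deterministic, has exactly $Kn$ bits, and its transcript contains the output $\hat\sigma\in\{\pm1\}^n$.

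### 5.1 Fields and limiting states

Let $\xi$ collect all item and feature signs, and let $\xi^v$ be $\xi$ with the sign at $v$ flipped. Let $\Pi_t$ be the first $t$ bits. For the analysis, each party also discloses a few random neighborhoods $Z_p$, which the protocol ignores (Appendix B.1).

Given $\mathcal F_t=\sigma(\xi,\Pi_t,(Z_p)_p)$, the relations are independent. Each $G^p$ has its law given $\xi$, conditioned on a set $S_t^p$ determined by $(\Pi_t,Z_p)$. Define the ratio $R_v^p$ and the field $h_v^p$ by

$$R_v^p=\frac{\mathbb P(S_t^p\mid\xi^v)}{\mathbb P(S_t^p\mid\xi)}=\frac{1-\xi_vh_v^p}{1+\xi_vh_v^p}.\tag{3}$$

Put $R_v^{-p}=\prod_{p'\ne p}R_v^{p'}$, with corresponding field $h_v^{-p}$.

A *state* is a local weak limit of the signed union graph, with each item marked by its ratios. Features carry the ratio $1$. The underlying tree is the multitype Poisson broadcast tree, with root $o$. We write $\mathbf E$ and $\|\cdot\|_a$ for its expectation and norms. A state is *trivial* if all ratios equal $1$. For a path from $v$ to $w$, let $c_{vw}$ be the product of its edge correlations.

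For an item root and integers $1\le k<r$, define a finite subtree $\mathcal N=\mathcal N^p_{k,r}$ as follows.

- Start with the radius-$r$ ball about $o$ in relation $p$. Vertices of a ball at depth less than $r$ are *interior*. The others belong to the boundary $\partial$.
- At each newly found interior item at distance less than $k$ from $o$, attach its radius-$r$ balls in all other relations.
- Call the root and the interior items at distance at least $k$ *sites*.

A site $l$ lies in one ball, of relation $p(l)$. Write $R_l=R_l^{-p(l)}$ and $h_l=h_l^{-p(l)}$. Also put

$$L_j^p=\sum_wc_{ow}\,\xi_o\xi_w(R_w^{-p}-1),$$

summed over vertices at distance $1,\dots,j$ from $o$ in relation $p$.

A *zigzag martingale* has finitely many steps and outcomes, and each step changes one coordinate chosen from the past.

**Proposition 4 (Local structure of protocols).** *Suppose $\mathbb E\,\mathrm{ov}\not\to0$. For every $j\ge1$ and $\eta>0$ there is a finite sequence of states with the following properties.*

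*(a) All moments of $(R_o^p)^{\pm1}$ are bounded by constants depending only on the model.*

*(b) Given $\mathcal N$, all fields on it and $\xi_\partial$, the interior signs have law proportional to*
$$\prod_{vw\in\mathcal N}(1+s_{vw}\xi_v\xi_w)\prod_{l\text{ site}}(1+\xi_lh_l).$$
*Given only $(h_o^p)_p$, the root sign has law proportional to $\prod_p(1+\xi_oh_o^p)$.*

*(c) Let $f$ be continuous and bounded by a polynomial in its positive arguments and their reciprocals. Then*
$$\mathbf E[f((R_l)_{l\text{ site}})\mid\mathcal N,\xi_{\mathcal N}]\le\sup_Y\mathbb Ef(Y),$$
*where $Y$ ranges over final values of positive zigzag martingales started at $\mathbf 1$.*

*(d) The first state is trivial and the last is not. A state that follows a trivial state satisfies, for all but at most one $p$,*
$$\|R^p-1\|_2\le\eta,\qquad|\mathbf E(R_o^p-1)L_j^p|\le C_j\eta^{1/3}\|R^p-1\|_4\|R^{-p}-1\|_4.\tag{4}$$

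*(e) If only one fixed party writes after the first $o(n)$ bits, then $R^p\equiv1$ in the last state for every other party.*

Appendix B proves the proposition. No constant in this section depends on $K$, the protocol or the state.

### 5.2 Fields cannot concentrate

Set $R_w=0$ on $\partial$ and $R_w=1$ at interior vertices that are not sites. Belief propagation on $\mathcal N$ computes

$$X_w=\prod_{v\text{ child of }w}\chi(s_{wv}\xi_w\xi_v,\,R_vX_v),\qquad\chi(a,y)=\frac{1-a+(1+a)y}{1+a+(1-a)y}.\tag{5}$$

This is the likelihood ratio for flipping $\xi_w$ given by the data strictly below $w$. For a large constant $\kappa$, put

$$Q_w=\sum_{l\text{ strictly below }w}\kappa^{\deg w+\deg l}c_{wl}^2(R_l-1)^2.$$

**Lemma 5 (Tree inequalities).** *In each state, $R_o^p=\mathbf E[X_o\mid\xi_o,(h_o^{p'})_{p'}]$. Conditionally on the unsigned tree $\mathcal N$, the variables $\xi_w(X_w-1)$ at interior vertices of equal depth are orthogonal, and*
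$$\mathbf E\Psi((X_w-1)^2)\le C\,\mathbf E\Psi(Q_w).\tag{6}$$
*Here $C$ is absolute, and $\Psi(y)$ is $y$, $y^2$ or $\Psi_\lambda(y)=(y/\lambda)^4/(1+(y/\lambda)^2)$.*

Define two path operators on the whole tree:

$$M_kf(v)=\sum_{\mathrm{dist}(v,w)=k}c_{vw}^2f(w),\qquad\mathcal Uf(v)={\sum_w}'\kappa^{\deg v+\deg w}c_{vw}^2f(w).$$

The prime restricts to paths within a single relation, including the empty path. Let $N_j'(v)=\sum'_{\mathrm{dist}(v,w)=j}c_{vw}^2$.

Put $u=\sum_p(R^p-1)^2$ and $\bar u=\sum_p(R^{-p}-1)^2$. By (a) and Hölder's inequality, $\|R^{-p}-1\|_a\le C\sum_{p'\neq p}\|R^{p'}-1\|_b$ whenever $a<b$.

**Lemma 6 (Path operators).** *For $1\le a<b$, we have $\|\mathcal Uf\|_a\le C\|f\|_b$. Also $\|N'_j\|_2\to0$. If $\Gamma<1$, there are constants $\vartheta<1<B$ such that, for all $k\ge1$ and $q>2$, we have $\|\kappa^{\deg}M_k\mathbf 1\|_4\le B^k$ and*
$$\mathbf P(\mathcal U\bar u\ge\lambda)<B^{-k}\ \Longrightarrow\ \|\kappa^{\deg}M_k(\mathcal U\bar u-\lambda)_+\|_2\le C_q\vartheta^k\|\mathcal U\bar u\|_q.\tag{7}$$

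Appendix C proves both lemmas. The hypothesis $\Gamma<1$ enters only through (7).

Paths in $\mathcal N$ stay in one relation after depth $k$. Therefore

$$Q_o\le\kappa^{\deg o}M_k\mathcal U\bar u(o)+o_r(1),\qquad Q_w\le\mathcal U(R^{-p}-1)^2(w)+o_r(1)\ \text{ if }k=1.\tag{8}$$

The errors are boundary contributions. They vanish in every $L^a$ as $r\to\infty$ by dominated convergence, since $\mathcal U\mathbf 1$ has all moments.

**Lemma 7 (Reverse Hölder inequality).** *If $\Gamma<1$, there are $q>2$ and $C$ such that every state satisfies*
$$\boxed{\|u\|_q\le C\|u\|_1.}\tag{9}$$

*Proof.* Fix $2<q_1<q$ and suppose $\rho=\|u\|_q>0$. Then $\|\mathcal U\bar u\|_{q_1}\le C\rho$. Split $\mathcal U\bar u$ at height $C'B^k\rho$, with $C'$ large enough that (7) applies. This gives $Q_o\le Q'+Q''+o_r(1)$, where

$$\|Q'\|_2\le C\vartheta^k\rho,\qquad\|Q''\|_4\le CB^{2k}\rho.$$

The function $y\mapsto\Psi_\lambda(y^2)$ is convex. Apply Jensen's inequality and Lemma 5 with $\lambda=x\rho$, and let $r\to\infty$:

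$$\mathbf P\big((R_o^p-1)^2>x\rho\big)\le C\big(\vartheta^{2k}x^{-2}+B^{8k}x^{-4}\big).$$

For $x\ge2$, take $k=\lceil\log x/(8\log B)\rceil$. The bound becomes $C_qx^{-2-\beta}$, with $\beta>0$ independent of $q$. Now choose $2<q<q'<2+\beta$. Then $\|u\|_{q'}\le C\|u\|_q$, and interpolation between $L^1$ and $L^{q'}$ gives (9). □

### 5.3 A small move cannot leave the trivial state

*Proof of Theorem 1(1).* We show that (4) forces a state to be trivial when $j$ is large and $\eta$ is small. This contradicts Proposition 4(d).

Let $p_*$ be the exceptional party. Put $\epsilon_p=\|R^p-1\|_2^2$, $\epsilon=\sum_p\epsilon_p$ and $\epsilon'=\epsilon-\epsilon_{p_*}$. Lemmas 5 and 6, with $k=1$, give

$$\epsilon_{p_*}\le C\|\mathcal U(R^{-p_*}-1)^2\|_1\le C\sum_{p\ne p_*}\|R^p-1\|_3^2.\tag{10}$$

By (9) and interpolation between $L^2$ and $L^4$, the right side is at most $C(\epsilon')^{1/3}\epsilon^{2/3}$. Hence $\epsilon\le C\epsilon'\le C\eta^2$.

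Fix $p\ne p_*$, $k=1$ and $r>j$. Since $\partial_y\chi(a,1)=a$, expanding the first $j$ levels of (5) gives

$$X_o-1=L_j^p+\sum_{|w|=j}c_{ow}\xi_o\xi_w(X_w-1)+\mathcal E,$$

$$|\mathcal E|\le C_j^{|B_j(o)|}\Big(\sum_{1\le|l|\le j}(R_l-1)^2+\sum_{|w|=j}(X_w-1)^2\Big).$$

Here $|w|$ denotes depth in $\mathcal N$. The bound follows from Taylor's theorem when all inputs lie in $[0,2]$, and from $X_o\le C^{\deg o}$ otherwise.

Let $r\to\infty$. The prefactor has all moments, so (6), (8), (9), Hölder's inequality and mass transport give $\|\mathcal E\|_2\le C_j\epsilon$. By orthogonality and mass transport, the middle sum has second moment at most

$$C\,\mathbf E[N_j'\,\mathcal U\bar u]\le C\|N'_j\|_2\,\epsilon.$$

Lemma 5, (4) and (9) now yield

$$\epsilon_p=\mathbf E(R_o^p-1)(X_o-1)\le\epsilon\big(C_j\eta^{1/3}+C\|N'_j\|_2^{1/2}+C_j\sqrt\epsilon\big).$$

Sum over $p\ne p_*$ and use $\epsilon\le C\epsilon'\le C\eta^2$. Choosing first $j$ large and then $\eta$ small gives $\epsilon\le\epsilon/2$. Thus $\epsilon=0$. □

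*Proof of Theorem 1(3).* After the first $o(n)$ bits, only the output party $p_*$ writes. By Proposition 4(e), the right side of (10) vanishes in the last state. Inequality (10) does not use $\Gamma<1$, so that state is trivial. This contradicts (d). □

## 6 NUMERICAL ILLUSTRATIONS

For the JSBM, $\Gamma=\Lambda_A^2/d_A+\gamma\Lambda_F^2/d_F^2$. The table evaluates this formula at $\gamma=1$; no simulation is involved.

| $(d_A,d_F)$ | $(\Lambda_A,\Lambda_F)$ | $\Gamma$ | Cost of weak recovery |
|---|---|---|---|
| $(3,3)$ | $(.60,.60)$ | $.16$ | superlinear |
| $(3,3)$ | $(.20,.95)$ | $.11$ | superlinear |
| $(.65,.80)$ | $(.60,.60)$ | $1.12$ | $\Theta(n)$ |

The first two rows are the joint-recovery experiments of Anonymous (2026), where fusing single-view scores performed poorly. By Theorem 1, every method that exchanges a bounded number of bits per item fails there asymptotically. The third row has the same strengths as the first, carried by fewer and more reliable edges.

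## 7 CONCLUSION

For binary symmetric relations that are individually subcritical, one of them an informative graph, the sum of fourth-power strengths determines whether linear communication permits recovery. We do not settle $\Gamma=1$. For $\Gamma<1<\Lambda$ our lower bound is only superlinear, and we conjecture that the true cost is $\Theta(n\log n)$.

## REPRODUCIBILITY STATEMENT

Sections 1 and 2 give all assumptions. Section 4 contains the full protocol and its analysis. Section 5 and Appendices B and C contain the full converse.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been checked by a human referee or a proof assistant.

## A NOTATION

Let $\mathcal V$ be the set of all vertices and $G$ the union of the relations. The ball $B_r(v)$ consists of $v$ and all edges at vertices within distance $r-1$ of $v$. Mass transport is the identity $\mathbf E\sum_wF(o,w)=\mathbf E\sum_wF(w,o)$ for $F\ge0$, which holds in every local weak limit.

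For a martingale started at zero, $[X]$ denotes the sum of its squared increments. We use two published inequalities.

- If $X$ is real and $\Theta$ is convex and increasing, with $\Theta(0)=0$ and $\Theta(2x)\le c\,\Theta(x)$, then $\mathbb E\Theta(|X|)\le C_c\,\mathbb E\Theta([X]^{1/2})$ (Burkholder et al., 1972).
- If $X$ is Hilbert-valued and $1<a<\infty$, then $\|[X]^{1/2}\|_a\le C_a\|X\|_a$ (Burkholder, 1991).

**Roadmap.** Appendix B proves Proposition 4. There, constants may depend on $K$ and on the pattern under discussion. Appendix C proves Lemmas 5 and 6.

## B FROM PROTOCOLS TO STATES

### B.1 Pinning and step sizes

Fix a large integer $\omega$. Each party independently draws $T_p$ uniformly from $\{0,\dots,\lfloor n/\omega\rfloor\}$ and samples $T_p$ independent uniform vertices. The record $Z_p$ lists these vertices and their balls of radius $\lceil\log\log\omega\rceil$ in $G^p$, with names but without signs. Vertices in these balls are *$p$-pinned*. Their fraction vanishes as $\omega\to\infty$.

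We use only the grid times $\lfloor iKn/\omega^4\rfloor$, $0\le i\le\omega^4$. Write $o_n(1)$ for convergence to zero in probability at each fixed large $\omega$. Write $o_\omega(1)$ when first $n\to\infty$ and then $\omega\to\infty$. Both are uniform over the grid.

**Moments.** We have $R_v^p=\mathbb E[\phi_v^p\mid\mathcal F_t]$, where $\phi_v^p=\mathbb P(G^p\mid\xi^v)/\mathbb P(G^p\mid\xi)$. Up to a nonedge factor, $\phi_v^p$ equals

$$\prod_{w\sim_pv}\frac{1-s_p\xi_v\xi_w}{1+s_p\xi_v\xi_w}.\tag{11}$$

The nonedge factor is bounded above and below, and it tends to one because the signs are asymptotically balanced.

Vertex averages of local functions with bounded moments converge in $L^1$ to their tree means. By Doob's inequality, their conditional expectations converge too, uniformly in $t$. With Jensen's inequality this proves (a). It also makes all truncations below uniform in $t$.

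**Decorrelation.** Let $H_T$ be the conditional entropy of the ball at a fresh uniform vertex, given that vertex, $\xi$, $\Pi_t$ and $T$ pins. This sequence is nonincreasing, and $H_0=O_\omega(\log n)$. The joint conditional law of $j$ fresh balls has mean divergence $\sum_{i<j}(H_T-H_{T+i})$ from the product of its marginals. Averaging over $T$ telescopes. By Pinsker's inequality,

$$\text{given }\mathcal F_t,\text{ balls in }G^p\text{ at }j\text{ uniform vertices are independent up to }o_n(1)\text{ in total variation.}\tag{12}$$

**Steps.** Let $t_-<t$ be consecutive grid times. Let $\delta_p^2$ be the average, over $v$, of the squared Hellinger distance between the laws of the $G^p$-ball at $v$ given $\mathcal F_{t_-}$ and given $\mathcal F_t$.

Except with probability $(2/e)^{t-t_-}$, we have $\mathbb P(\Pi_t\mid\xi,\Pi_{t_-})\ge e^{-(t-t_-)}$. The law of $G^p$ given $(\xi,\Pi_t)$ then has divergence at most $t-t_-$ from its law given $(\xi,\Pi_{t_-})$. The chain rule along the sequence of pins gives

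$$\mathbb E[\delta_p^2\mid\xi,\Pi_t]\le\frac{t-t_-}{n/\omega}\le C\omega^{-3}.\tag{13}$$

The $\delta_p$ are independent given $(\xi,\Pi_t)$. A product of three of them, not all from one party, thus has conditional mean $O(\omega^{-9/2})$. Hence

$$\sum_{\text{steps}}\ \sum_{p\ne p'}\sum_{p''}\delta_p\delta_{p'}\delta_{p''}=o_\omega(1).\tag{14}$$

### B.2 Factorization along trees

A *cluster* $\mathsf H$ is a signed, typed, rooted tree that can occur as a ball of a specified radius in one relation $p$. A *pattern* $\mathsf T$ is a tree formed by gluing clusters at interior vertices, with clusters of the same party disjoint.

Let $\mathbf v$ assign a vertex of the correct type to each vertex of $\mathsf T$. Let $I_{\mathsf H}(\mathbf v)$ indicate that $\mathbf v$ maps $\mathsf H$ isomorphically, with signs, onto the ball about the image of its root, and that this ball has no $p$-pinned vertex. A *copy* is a tuple with all $I_{\mathsf H}=1$. Put

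$$\langle g\rangle=\frac1n\sum_{\text{copies }\mathbf v}g(\mathbf v),\qquad\int g=n^{-|\mathsf T|}\sum_{\mathbf v}g(\mathbf v),\qquad W_{\mathsf H,t}=n^{|\mathsf H|-1}\mathbb E[I_{\mathsf H}\mid\mathcal F_t].$$

The image of any interior vertex determines a copy up to boundedly many choices. Thus $\langle1\rangle$ is bounded, and $W_{\mathsf H,t}$ has a bounded marginal at each interior vertex.

**Lemma 8 (Spread).** *For each pattern and $\delta>0$ there is $\eta>0$, independent of $\omega$, with the following property. For any $\mathcal F_{Kn}$-measurable set $\mathcal B$ of tuples, with high probability, $\int\mathbf 1_{\mathcal B}\le\eta$ implies $\langle\mathbf 1_{\mathcal B}\rangle\le\delta$. The same holds for pairs of copies.*

*Proof.* Condition on $\xi$ and the pins. Edges of $G^p$ between vertices that are not $p$-pinned are independent, with probabilities at most $C/n$. A fixed set of measure at most $\eta$ therefore contains $i=\lceil\delta'n\rceil$ disjoint injective copies with probability at most $(C\eta n)^i/i!$. For small $\eta$, this permits a union bound over $2^{(K+1)n}$ sets, and so over all transcripts.

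Every injective copy in $\mathcal B$ meets a maximal disjoint family. By Cauchy–Schwarz and the moments of ball sizes, there are at most $C\sqrt{\delta'}n$ such copies. Noninjective copies contain a short cycle and number $o(n)$. For pairs, apply this bound to all small sections of $\mathcal B$ and to the set of tuples whose section is large. □

**Lemma 9 (Factorization).** *For bounded $\mathcal F_t$-measurable $g$,*
$$\langle g\rangle=\int g\prod_{\mathsf H}W_{\mathsf H,t}+o_n(1).\tag{15}$$

*Proof.* The density $W=n^{|\mathsf T|-1}\mathbb E[\prod I_{\mathsf H}\mid\mathcal F_t]$ factors exactly over parties. Under $\int$, the clusters of one party have independent uniform roots. Hence (12) shows that $W-\prod W_{\mathsf H,t}$ tends to zero in measure.

Lemma 8 applied to $\{W>\lambda\}$ shows that $W$ is uniformly integrable, and likewise each $W_{\mathsf H,t}$. The product is uniformly integrable too, because the bounded marginals let us integrate out all clusters but one. Convergence therefore holds in $L^1$.

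This identifies $\mathbb E[\langle g\rangle\mid\mathcal F_t]$. The same argument for two disjoint copies of $\mathsf T$ shows that the conditional variance vanishes. □

Fix a degree cutoff $D$. Let $\psi_v^p$ equal (11) if the $p$-star at $v$ has at most $D$ edges and no $p$-pinned vertex. Otherwise let $\psi_v^p=1$. For a site $l$ of a pattern of the form $\mathcal N$, put

$$\psi_l=\prod_{p\ne p(l)}\psi_{v_l}^p,\qquad y_l(t)=\mathbb E[\psi_l\mid\mathcal F_t].$$

As $\omega\to\infty$ and then $D\to\infty$, $y_l(t)$ approximates $R_l$ in every empirical $L^a$ norm. Also $y_l(0)=1+o_\omega(1)$ at most vertices, because on the broadcast tree (11) has mean one given the degree.

The variable $\psi_v^p-1$ is a finite linear combination of star counts. Applying (15) with and without these stars attached gives

$$\Big\langle g\prod_{l\in S}\psi_l\Big\rangle=\Big\langle g\prod_{l\in S}y_l(t)\Big\rangle+o_n(1)\tag{16}$$

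for every set $S$ of sites. By (12), the same holds for a single item with the product over all relations.

Finally, let $t_-<t$ be any grid times, and let $g(v_l,\mathbf w)$ be bounded and $\mathcal F_{t_-}$-measurable. Then

$$\int_{\mathbf w}\Big|\int_{v_l}g(v_l,\mathbf w)\,\big(y_l(t)-y_l(t_-)\big)\Big|=o_n(1).\tag{17}$$

Indeed, Jensen's inequality lets us replace $y_l(t)$ by $\psi_l$. The conditional second moment of the inner integral is then bounded by an average of absolute covariances, which vanishes by (12).

### B.3 The Bayes rule

Regard the fields as functions of $\xi$, with the sets $S_t^p$ fixed. Then $h_v^p$ does not depend on $\xi_v$.

For nonadjacent $v\ne w$, the likelihood ratio for flipping both signs is $\phi_v^p\phi_w^p(1+O(1/n))$. By (12), its conditional mean is $R_v^pR_w^p+o_n(1)$ for most pairs. Dividing by $R_v^p$ shows that flipping $\xi_v$ changes $h_w^p$ by $o_n(1)$. By Lemma 8, this remains true for $v,w$ in most copies, or pairs of copies, of a pattern.

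Let $a$ be a pattern vertex whose edges in all relations are specified. Let $I$ and $I'$ be the copy indicators of the pattern and of the pattern with the sign at $a$ flipped. Put

$$J_{\mathbf v}=I'(\mathbf v)-I(\mathbf v)\prod_p\phi^p_{v_a}.$$

This bounded variable has mean zero given $G$, the pins and all signs except $\xi_{v_a}$.

Let $f_{\mathbf v}$ be a continuous function of the fields on $\mathbf v$. At the final time it may also depend on $\hat\sigma$ there. In $\mathbb E[J_{\mathbf v}f_{\mathbf v}J_{\mathbf v'}f_{\mathbf v'}]$, evaluate the last three factors at $\xi_{v_a}=+1$. The expectation becomes zero. By the stability just proved, the total change over all pairs of tuples is $o(n^2)$. Hence

$$\frac1n\sum_{\mathbf v}J_{\mathbf v}f_{\mathbf v}=o_n(1).\tag{18}$$

In a limit, (18) says that flipping one sign with the fields held fixed has likelihood ratio $\prod(1-s\xi_v\xi_w)/(1+s\xi_v\xi_w)$ over the incident edges. By iteration, flipping a finite set has this ratio over its edge boundary.

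For a set of interior vertices of $\mathcal N$, the boundary edges outside $\mathcal N$ are the unexplored edges at sites. Equation (16), with $D\to\infty$, replaces their product by the corresponding $R_l$. This is the first statement of (b). The single-item version gives the second, and at the final time it holds also given $\hat\sigma_o$.

### B.4 The zigzag inequality

**Lemma 10.** *For a pattern of the form $\mathcal N$ and a smooth function $\Phi$ that is concave in each site coordinate separately,*
$$\langle\Phi(y(t))\rangle\le\Phi(\mathbf 1)\langle1\rangle+o_\omega(1).$$

*Proof.* Let $\mathcal A_t$ be the set of tuples for which every $W_{\mathsf H}$ has been at most $\lambda$ at all grid times through $t$. Doob's inequality gives $\mathbb E\int\mathbf 1_{\mathcal A_{Kn}^c}\le C/\lambda$. By Lemma 8, the discarded mass $\langle\mathbf 1_{\mathcal A_{Kn}^c}\rangle$ is small in probability for large $\lambda$, uniformly in $\omega$.

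For one step $t_-<t$, put $\Delta_l=y_l(t)-y_l(t_-)$ and $\mu=\langle\mathbf 1_{\mathcal A_{t_-}\setminus\mathcal A_t}\rangle$. Changing one coordinate at a time gives

$$\Phi(y(t))-\Phi(y(t_-))\le\sum_l\big(\partial_l\Phi(y(t_-))+e_l\big)\Delta_l,$$

where $e_l=\partial_l\Phi(y_{<l}(t),y_{\ge l}(t_-))-\partial_l\Phi(y(t_-))$. Note that $|e_l|\le C\sum_{l'\ne l}|\Delta_{l'}|$. We average this inequality over copies in $\mathcal A_t$.

*The first term.* Replacing $\mathcal A_t$ by $\mathcal A_{t_-}$ costs $O(\mu)$. The result is $o_n(1)$, by (16) at both times.

*The second term.* By (15) it equals $\int\mathbf 1_{\mathcal A_t}e_l\Delta_l\prod W_{\mathsf H,t}+o_n(1)$. Let $\mathsf H$ be the only cluster containing $l$. We make two replacements.

First, replace $W_{\mathsf H,t}$ by $W_{\mathsf H,t_-}$. In $L^2(\int)$ we have

$$\big\|W_{\mathsf H,t}^{1/2}-W_{\mathsf H,t_-}^{1/2}\big\|\le C\delta_{p(l)},\qquad\|\Delta_l\|\le C\sum_{p\ne p(l)}\delta_p.$$

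Distinct sites are independent under $\int$. By Cauchy–Schwarz, the cost is at most $C_\lambda\sum_{p\ne p'}\sum_{p''}\delta_p\delta_{p'}\delta_{p''}$.

Second, drop the condition $W_{\mathsf H,t}\le\lambda$. On the added tuples $W_{\mathsf H,t_-}\le\lambda<W_{\mathsf H,t}$, so by (15) the cost is $O(\mu)+o_n(1)$.

Apart from $\Delta_l$, the integrand now depends on $v_l$ only through bounded $\mathcal F_{t_-}$-measurable quantities. Approximate $e_l$ uniformly by finite sums of products of a function of $y_l(t_-)$ and a function of the other coordinates. Then (17) shows that the integral is $o_n(1)$.

Sum over steps. The terms $\mu$ add up to at most the discarded mass, and (14) controls the triple products. Let $n$, then $\omega$, then $\lambda$ tend to infinity. □

To deduce (c), choose a compact positive box containing the range of $y$ in its interior. Let $\Phi_0(y)$ be the supremum of $\mathbb Ef(Y)$ over zigzag martingales in this box started at $y$. Then $\Phi_0\ge f$, and $\Phi_0$ is bounded. Concatenating martingales shows that it is separately concave, so it is continuous in the interior. Mollification preserves separate concavity. Apply Lemma 10 to mollifications of $\Phi_0$, and then let $D\to\infty$ using the moment bounds.

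### B.5 The sequence of states

For items $v,w$, let $\mathcal K_t^p(v,w)$ be $n$ times the conditional expectation, given $\mathcal F_t$, of the sum of $c_{vw}$ over $G^p$-paths of length $1,\dots,j$ between them. This kernel is symmetric. The averages $\int_w|\mathcal K_t^p(v,w)|$ have empirical moments bounded in terms of $j$ and the model.

Put $t_0=0$. Let $t_i$ be the first later grid time $t$ at which, for some $p$,

$$\|R^p(t)-R^p(t_{i-1})\|_2+\int|\mathcal K_t^p-\mathcal K_{t_{i-1}}^p|>\eta/2.\tag{19}$$

The norm here is empirical. If there is no such time, put $t_i=Kn$. Stop on reaching $Kn$.

**The number of moves is tight.** The process $R^p(t)$ is an $L^2$-bounded martingale. By Lemma 8, for large $\omega$ the kernel $\mathcal K_{Kn}^p$ is a bounded kernel plus one of arbitrarily small expected $L^1$ norm. Take conditional expectations of both parts. By Doob's inequality, the second stays below $\eta/16$ in $L^1$ with probability close to one. Each nonfinal move then changes an $L^2$-bounded martingale by at least $\eta/8$. Orthogonality of increments bounds the number of moves in probability, uniformly in $\omega$.

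**Each move is small for all but one party.** By (14), at every grid step all but at most one party have $\delta_p=o_\omega(1)$. Both $R^p$ and the rows of $\mathcal K^p$ are conditional means of functions of a ball with bounded moments. For these parties, the left side of (19) at $t_i$ is therefore at most $\eta/2+o_\omega(1)$.

**Passing to the limit.** Choose $(n,\omega)\to\infty$ along a sequence on which the expected overlap stays bounded below and the estimates above hold almost surely. Countably many patterns, cutoffs and test functions suffice.

With positive probability, infinitely many terms have both a bounded number of moves and overlap bounded below. Fix such an outcome. Pass to a subsequence on which the number of moves and the exceptional parties are constant and the marked graphs converge at every $t_i$.

The resulting states satisfy (a)–(c), and the first is trivial. The last has $\mathbf E\hat\sigma_o\xi_o\ne0$, so it is nontrivial by the final statement of B.3.

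**Proof of (4).** Suppose the state at $t_-=t_{i-1}$ is trivial, and let $p$ be nonexceptional at $t=t_i$. The first bound in (4) is immediate. Put $g_v=\xi_v(R_v^p(t)-1)$ and $g'_w=\xi_w(R_w^{-p}(t)-1)$. By (15) and truncation, $\mathbf E(R_o^p-1)L_j^p$ equals the fraction of vertices that are items times

$$\lim\int\mathcal K_t^p(v,w)\,g_vg'_w.$$

With $\mathcal K_{t_-}^p$ in place of $\mathcal K_t^p$, this limit is zero. To see this, truncate the kernel and the ratios, apply (17) in the variable $w$, and use $R^{-p}(t_-)\to1$. For the difference, Hölder's inequality and the bounds on row averages give

$$\int|\mathcal K_t^p-\mathcal K_{t_-}^p|\,|g_v|\,|g'_w|\le C_j\eta^{1/3}\|g\|_4\|g'\|_4.$$

This proves (d).

For (e), apply (13) to the initial $o(n)$ bits, padded so that their number diverges. These bits change the ratios by $o_n(1)$. The sets $S_t^p$ of the silent parties never change afterwards. This completes Proposition 4. □

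## C INEQUALITIES ON THE TREE

### C.1 Proof of Lemma 5

By the two statements of (b), the posterior odds for flipping the root are $X_oR_o^{-p}$ given all the data on $\mathcal N$, and $R_o^pR_o^{-p}$ given only the root fields. The second is the conditional mean of the first given $\xi_o$ and the root fields. Dividing by $R_o^{-p}$ proves the first claim.

**Reduction to sequential experiments.** It suffices to prove (6) with degrees taken in $\mathcal N$. Each remaining claim then amounts to inequalities $\mathbf Ef(\xi_{\mathcal N},h)\le0$ for a fixed unsigned tree.

Fix $\xi_\partial$, and let $\nu$ be the broadcast law of the interior signs given it. By (b), the expectation of $f$ equals the expectation of

$$\sum_\zeta\nu(\zeta)f(\zeta,h)\prod_{l\text{ site}:\ \zeta_l=-1}R_l$$

given that all interior signs are positive. By (c), it suffices to bound this with $R$ replaced by a zigzag martingale $Y$, which may depend on $\xi_\partial$.

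Weighting its paths by $\nu(\zeta)\prod_{\zeta_l=-1}Y_l$ defines an experiment. The signs are broadcast and the boundary signs are disclosed. Each later step observes one site, through a channel chosen from the past. Given all signs, the current ratios $R_l=Y_l^{\zeta_l}$ form a martingale.

**Martingale estimates.** Disclose the boundary signs one at a time, changing $R_l$ from $1$ to $0$, and then run the experiment. Condition on the signs that are not strictly below $w$. The current value of $X_w$ is the likelihood ratio between broadcasting that subtree from $-\xi_w$ and from $\xi_w$. It is therefore a martingale started at $1$.

For two vertices of equal depth, condition on the signs that lie strictly below neither. Both processes are then martingales, and they never move at the same step. This proves orthogonality.

Next,

$$\partial_y\log\chi(a,y)=\frac{4a}{(1-a^2)(1+y^2)+2(1+a^2)y}.$$

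Thus $\log\chi(a,\cdot)$ is $|a|$-Lipschitz in $\log y$ and $C|a|$-Lipschitz in $y$. Since $X_v\le C^{\deg v}$, a step at $l$ satisfies

$$|\Delta X_w|^2\le\kappa^{\deg w+\deg l}c_{wl}^2|\Delta R_l|^2.$$

Let $H$ be the vector with coordinates $\kappa^{(\deg w+\deg l)/2}c_{wl}(R_l-1)$, over sites strictly below $w$. Then $[X_w-1]$ is at most $[H]$ plus the boundary part of $Q_w$. By the first inequality of Appendix A, it remains to show $\mathbb E\Psi([H])\le C\,\mathbb E\Psi(|H|^2)$.

For powers, this is the second inequality of Appendix A, applied given all signs. For $\Psi_\lambda$, split the final value of $H$ according to whether $|H|^2>\lambda$. Apply that inequality to the two resulting martingales, with exponent $4$ for the large part and $8$ for the small part. □

### C.2 Proof of Lemma 6

**Moments of path sums.** Give the edges of each relation a weight in $[0,1)$, and suppose the weighted mean offspring matrix has spectral radius below one. Both properties persist after dividing the weights by a suitable $\vartheta_0<1$.

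The total rescaled weight of all paths from the root satisfies a Poisson recursion $Y=1+\sum_iw_iY_i$. The $a$-th cumulant of the sum is linear in the $a$-th moments of $Y$, with a matrix dominated by the mean matrix. Truncating the depth and inducting on $a$ shows that $Y$ has all moments.

Apply this with weights $s_p^2$ inside one relation, using $\Lambda_p<1$. If $\Gamma<1$, apply it also with weights $s_p^4$ on the whole tree. Writing $N_j(v)=\sum_{\mathrm{dist}(v,w)=j}c_{vw}^4$, we obtain respectively

$$\|N'_j\|_a\le C_a\vartheta_0^j,\qquad\|N_j\|_a\le C_a\vartheta_0^j\qquad(a<\infty).\tag{20}$$

Each moment of $|B_k(o)|$ grows at most exponentially in $k$. This gives the bound on $\kappa^{\deg}M_k\mathbf 1$. With mass transport it also gives a constant $B_0$ such that

$$\Big\|\max_{B_k(o)}g\Big\|_a\le B_0^{k/a}\|g\|_{2a}.\tag{21}$$

**The operator $\mathcal U$.** Equations (20) and (21), with $a$ large, show that $\mathcal U\mathbf 1$ has all moments. For $a<e<b$ and $f\ge0$, we have $\mathcal Uf\le(\mathcal U\mathbf 1)^{1-1/e}(\mathcal Uf^e)^{1/e}$. Since $\mathcal U$ is symmetric,

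$$\|\mathcal Uf\|_a\le C\big(\mathbf E[f^e\,\mathcal U\mathbf 1]\big)^{1/e}\le C\|f\|_b.$$

**Small sets are nearly forests.** We prove (7) on the finite graph. The expected number of $i$-vertex sets spanning more than $(1+\frac1{2k})i$ edges is at most $(C(i/n)^{1/(2k)})^i$. With high probability, no such set has $i\le(2C)^{-2k}n$.

Let $f\ge0$ be supported on a fraction at most $B^{-k}$ of the vertices. Let $G_0$ be the subgraph induced by the vertices within distance $k$ of the support. For large $B$, Cauchy–Schwarz shows that $G_0$ has at most $(2C)^{-2k}n$ vertices.

By the fractional form of Hall's theorem, each edge of $G_0$ can send mass $(1+\frac1{2k})^{-1}$ to its endpoints so that each vertex receives at most one. This fractional matching of edges to vertices is an average of integral matchings. Sample one, keep the matched edges, and orient each away from its matched vertex. All out-degrees are at most one, and each path of length $k$ survives with probability at least $1/2$.

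**Oriented paths.** A surviving path is directed from both ends toward one vertex $z$. Write $v\to_iz$ if $i$ directed steps lead from $v$ to $z$. For any $g\ge0$,

$$\sum_{v\to_iz}c_{vz}^2g(v)\le N_i(z)^{1/2}\Big(\sum_{v\to_iz}g(v)^2\Big)^{1/2}.$$

Apply this to both halves of the paths in $\langle g,\kappa^{\deg}M_kf\rangle$. For fixed $i$, each $v$ leads to at most one $z$. Cauchy–Schwarz in $z$ and duality therefore give

$$\|\kappa^{\deg}M_kf\|_2\le2(k+1)\|\Xi^{1/2}f\|_2,\qquad\Xi(w)=\max_{B_k(w)}\kappa^{2\deg}\cdot\max_{B_k(w)}\sum_{i=0}^kN_iN_{k-i}.$$

Take $f=(\mathcal U\bar u-\lambda)_+$, with the paths in $\mathcal U$ truncated at a fixed length. Pass to the local limit, and remove the truncation by monotone convergence.

By (20) and (21), $\|\Xi\|_a\le C_a(k+1)B_0^{k/a}\vartheta_0^k$. Hölder's inequality with $a$ large proves (7) for any fixed $\vartheta\in(\vartheta_0^{1/2},1)$. Neither $\vartheta$ nor $B$ depends on $q$. □
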